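# Sharp Antenna Thresholds for Vector Computing via CSI-Unaware MIMO Over-the-Air Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VecComp framework aggregates $K$ vectors of dimension $L$ over a fading multiple-access channel without channel state information at the transmitters. At a fixed noise level and confidence, its main theorem guarantees error $\epsilon$ with order $LK^3\epsilon^{-2}\ln K$ receive antennas. We determine how many antennas are needed when the encoders and the decoder are arbitrary. For a fixed constellation of size $Q$ and any $\epsilon=o(\sqrt K)$, including $\epsilon=0$, the minimum is $(1+o(1))K\ln Q/\ln K$, and the VecComp transmitters attain it. For arbitrary inputs in the unit ball, the minimum is $(1+o(1))KL\ln(1+K/\epsilon^2)/\ln K$ over a wide range of tolerances. For coarser and finer tolerances, we determine it up to a constant factor and a factor $\ln K$, respectively. The main tool is a non-asymptotic strong converse that covers nonlinear and randomized encoders with any number of transmit antennas.

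## I. Introduction

Over-the-air computation (OAC) uses the superposition of simultaneous transmissions to evaluate a function of distributed data [2]. Under fading, the signals add with random coefficients, and a node without channel state information (CSI) cannot correct its own coefficient. An antenna array at the computation point (CP) can make up for this. The size of that array is then a basic cost of the computation.

Razavikia, da Silva, and Fischione [1] bound this cost for their VecComp framework. For $K$ unit-norm inputs in $\mathbb C^L$ and fixed noise power, their Theorem 1 states that

$$
N_r=\mathcal O\Big(\frac{LK^3}{\epsilon^2}\ln\frac{2K(L+1)}{\delta}\Big)\tag{1}
$$

antennas recover the sum to within $\epsilon$ with probability $1-\delta$. This is a sufficient condition for one receiver. We seek the minimum over all schemes.

### A. Literature Review

The receiver of [1] is a filter matched to the sum of the channels. Such filters were analyzed for federated learning by Amiri et al. [3] and Wei et al. [4], and were recently combined with digital codebooks in [5]. Becirovic, Chen, and Larsson [6] use zero forcing, the best linear unbiased estimator when the individual channels are known. Non-coherent aggregation is studied in [7]. The recent limits in [8] and [9] assume globally known channels and equalized channels, respectively. Shmuel, Cohen, and Gurewitz [10] show that compute-and-forward without scheduling degenerates as the number of users grows.

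It is known that all users' discrete symbols can be detected from fewer observations than users. Sedaghat, Müller, and Marvasti [11] allow a logarithmically growing load in randomly spread CDMA. Reeves, Xu, and Zadik [12] identify the ratio of entropy to capacity as the threshold for sparse binary regression. Our upper bounds combine the union bound used in that literature with stochastic rounding and node sampling, as in Suresh et al. [13].

These results do not give a matching lower bound for computation, for two reasons:

- **The sum has little entropy.** Describing it to within $\epsilon$ takes $\mathcal O(L\ln(K/\epsilon))$ nats. At fixed $\epsilon$, a cut-set argument therefore demands only a bounded number of antennas.
- **Nonlinear encoders can aggregate without CSI.** For example, the received energy estimates the sum of the transmitted energies. A converse must cover all such mechanisms.

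### B. Our Contributions

- **Sharp thresholds:** We replace (1) by the minimum antenna count, including its leading constant, for finite constellations and for continuous inputs. At fixed $\epsilon$ and with more than $L$ antennas per node, order $K^3\ln K$ becomes $(1+o(1))KL$ for continuous inputs.
- **Dependence on the tolerance:** With $N_t$ antennas per node, the optimal growth for small $\epsilon$ is $\epsilon^{-2L/N_t}$ rather than $\epsilon^{-2}$.
- **A strong converse for all encoders:** The lower bounds hold for one channel use and every fixed error probability $\delta<1$. To our knowledge, no matching lower bound on the antenna count was previously available.

### C. Document Organization

Section II defines the problem. Section III states and discusses the results, and Section IV concludes. The proofs are in the Appendix.

### D. Notation

Vector norms are Euclidean, and $\mathcal B$ is the closed unit ball of $\mathbb C^L$. We identify $\mathbb C^m$ with $\mathbb R^{2m}$ and write $\boldsymbol\xi\cdot\mathbf y$ for the real inner product. We write $A\sim B$ if $A/B\to1$, and $[K]=\{1,\dots,K\}$. A set is $a$-separated if its points are at mutual distance at least $a$. By a volume comparison, a maximal $a$-separated subset of $\mathcal B$ has at least $a^{-2L}$ points.

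The Fisher information of a density $p$ is $J(p)=\int\|\nabla p\|^2/p$. We write $J(\mathbf v\mid W)$ for the expected Fisher information of the conditional density of $\mathbf v$ given $W$. The functional $J$ is convex and translation invariant, and it equals $4N$ for $\mathcal{CN}(\mathbf 0,\mathbf I_N)$.

## II. System Model and Problem Formulation

### A. System Model

We use the channel of [1], with large-scale fading compensated and normalizing constants absorbed into the transmitted signals. Node $k$ holds $\mathbf x_k\in\mathcal X\subseteq\mathcal B$ and sends $\mathbf u_k\in\mathbb C^{N_t}$. The CP receives

$$
\mathbf y=\sum_{k=1}^K\mathbf H_k\mathbf u_k+\mathbf z\in\mathbb C^{N_r}.
$$

The entries of $\mathbf H=[\mathbf H_1,\dots,\mathbf H_K]$ are i.i.d. $\mathcal{CN}(0,1)$, and the noise $\mathbf z\sim\mathcal{CN}(\mathbf 0,\sigma_z^2\mathbf I)$ is independent of them. We set $\rho=K/\sigma_z^2$.

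As in [1], the CP knows $\mathbf H$, the nodes do not, and all parties share a random seed $\omega$ independent of $(\mathbf H,\mathbf z)$. A *scheme* consists of measurable maps

$$
\mathbf u_k=\mathscr E_k(\mathbf x_k,\omega),\qquad \hat{\mathbf r}=\mathscr T(\mathbf y,\mathbf H,\omega),
$$

with $\mathbb E_\omega\|\mathscr E_k(\mathbf x,\omega)\|^2\le1$ for every $k$ and $\mathbf x$. The VecComp transmitters are the special case $\mathbf u_k=\mathbf V_k\mathbf x_k$ with $\mathbb E[\mathbf V_k^{\mathsf H}\mathbf V_k]=\mathbf I_L$.

### B. Problem Formulation

Let $\mathbf r=\sum_k\mathbf x_k$. A scheme is *$(\epsilon,\delta)$-accurate on $\mathcal X$* if

$$
\mathbb P\big[\|\hat{\mathbf r}-\mathbf r\|\le\epsilon\big]\ge1-\delta\quad\text{for every }(\mathbf x_1,\dots,\mathbf x_K)\in\mathcal X^K .
$$

This is the guarantee considered in [1, Theorem 1]. We denote by $N^\star(\mathcal X)$ the least $N_r\ge1$ for which such a scheme exists.

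## III. The Minimum Number of Antennas

### A. How Many Antennas Are Needed?

**Theorem 1.** *Fix $L\le N_t$, $\sigma_z>0$, and $\delta\in(0,1)$. Let $K\to\infty$, with $\epsilon$ depending on $K$. For $\epsilon>0$, define*

$$
N_0=\frac{KL\ln(1+K/\epsilon^2)}{\ln K},\qquad \Lambda=\Big(\frac K{\epsilon^2}\Big)^{L/N_t}.
$$

*(a) If $\mathcal X$ is a fixed constellation of $Q\ge2$ points and $0\le\epsilon=o(\sqrt K)$, then*

$$N^\star(\mathcal X)\sim\frac{K\ln Q}{\ln K},$$

*and the VecComp transmitters attain this value.*

*(b) If $\epsilon=o(\sqrt K)$ and $\Lambda=o(K/\ln K)$, then $N^\star(\mathcal B)\sim N_0$.*

*(c) If $c_0\sqrt K\le\epsilon=o(K/\sqrt{\ln K})$ for a fixed $c_0>0$, then $cN_0\le N^\star(\mathcal B)\le CN_0$ for large $K$. The constants $c,C>0$ depend only on $c_0$ and $\delta$.*

*(d) If $\Lambda=\Omega(K/\ln K)$, then $N^\star(\mathcal B)=\Omega(\Lambda)$ and $N^\star(\mathcal B)=\mathcal O(\Lambda\ln K)$.*

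*Proof.* See Appendix A.

To compare with linear receivers, take unit-norm inputs and matrices $\mathbf V_k$ with orthonormal columns. Standard Gaussian moment identities give the mean squared errors

$$
\frac{LK(K+\sigma_z^2)}{N_r}\qquad\text{and}\qquad\frac{\sigma_z^2KL}{N_r-KL}\quad(N_r>KL)
$$

for the matched filter [3], [4] and for zero forcing [6], respectively. For fixed $\delta$, these already improve on (1) through Markov's inequality. Table I shows that Theorem 1 improves on both. The exception is the last row with $N_t=L$, where it proves that zero forcing is order-optimal.

**Table I.** Antenna counts for $\epsilon=K^\alpha$, with $\alpha_0=(1-N_t/L)/2$. Bound (1) is $\mathcal O(K^{3-2\alpha}\ln K)$ in every row.

| Range | Better linear bound | $N^\star(\mathcal B)$ |
|---|---|---|
| $1/2\le\alpha<1$ | $\mathcal O(K^{2-2\alpha})$ | $\Theta(K^{2-2\alpha}/\ln K)$ |
| $0<\alpha<1/2$ | $(1+o(1))KL$ | $(1-2\alpha+o(1))KL$ |
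| $\alpha_0<\alpha\le0$ | $\mathcal O(K^{1-2\alpha})$ | $(1-2\alpha+o(1))KL$ |
| $\alpha\le\alpha_0$ | $\mathcal O(K^{1-2\alpha})$ | $K^{(1-2\alpha)L/N_t}$, up to a factor $\mathcal O(\ln K)$ |

**Remark 1.** The receiver in part (a) detects every input, so it computes any function of them. Estimating only the sum, even with error $o(\sqrt K)$, therefore needs asymptotically as many antennas as computing all functions exactly.

### B. Non-Asymptotic Bounds

The next two results hold for finite networks.

**Theorem 2.** *Let $0<\epsilon\le K$, $\delta\in(0,1)$, and $T\in[N_t]$. Set $\ell=\ln(4/\delta)$, $s=48\ell K/\epsilon^2$, and*

$$
g=\max\{1,\lfloor1/s\rfloor\},\quad p=\max\{1,\sqrt s\},\quad m=T\lceil K/g\rceil,\quad q=\lceil(12p)^{L/T}\rceil .
$$

*An $(\epsilon,\delta)$-accurate scheme on $\mathcal B$ exists whenever*

$$
N_r\ge(m+\ell)\max\left\{\frac{\ln(1+68q^2)}{\ln(1+\rho)},\ \frac{5}{\ln\big(1+\frac{\rho}{q^2(\ell+\ln m)}\big)}\right\}.\tag{2}
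$$

*Proof.* See Appendix B.

In this scheme, one node out of every $g$ quantizes its input and sends it with $q^2$-QAM on $T$ antennas. When $g=1$, as in parts (b) and (d) of Theorem 1, the power constraint holds for every seed.

**Theorem 3.** *For all $\beta,\delta\in(0,1)$ there is a constant $C_*=C_*(\beta,\delta)\ge1$ with the following property. Let $K,L,N_t,N_r$, and $\sigma_z>0$ be arbitrary, and let $\mathcal X$ be $a$-separated with $Q\ge2$ points. Suppose that*

$$
(N_r+24)\ln\big(C_*(1+\rho)\big)\le(1-\beta)K\ln Q\tag{3}
$$

*and*

$$
K\ge C_*\max\{1,\epsilon^2/a^2\}\,e^{C_*N_r/K}.\tag{4}
$$

*Then no scheme is $(\epsilon,\delta)$-accurate on $\mathcal X$.*

*Proof.* See Appendix C.

The proof pairs up the closest codewords of each node. A small fraction of the nodes then face a binary choice between two nearby signals. The other nodes send well-separated signals, and by (3) these have too much entropy to be resolved. We show that they act as smooth noise, and that such noise hides the sum of the binary choices.

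**Remark 2.** Our receivers use maximum-likelihood detection, for which we give no efficient algorithm. They need the individual channel matrices. These are assumed known in [1, Theorem 1], although its filter uses only the sum channel. We do not treat imperfect CSI.

## IV. Conclusion

We determined the leading term of the minimum receive-array size for CSI-unaware aggregation, for finite constellations and for continuous inputs at intermediate tolerances. The converse shows that no nonlinear or randomized modulation lowers these thresholds. The leading constant in Theorem 1(c), the factor $\ln K$ in Theorem 1(d), and the antenna count attainable in polynomial time remain open.

## Appendix

### A. Proof of Theorem 1

Let $\mathbf u\ne\mathbf u'$ be two stacked transmit vectors. Given $\mathbf H$, maximum-likelihood detection prefers $\mathbf u'$ to the true $\mathbf u$ with probability at most $\exp(-\|\mathbf H(\mathbf u-\mathbf u')\|^2/4\sigma_z^2)$. Averaging over $\mathbf H$ and summing gives

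$$
\mathbb P[\text{detection error}]\le\sum_{\mathbf u'\ne\mathbf u}\Big(1+\frac{\|\mathbf u-\mathbf u'\|^2}{4\sigma_z^2}\Big)^{-N_r}.\tag{5}
$$

In parts (a) and (b), $\beta\in(0,1)$ is fixed and arbitrarily small.

**Part (a).** Let $a$ be the minimum distance of $\mathcal X$. Use matrices $\mathbf V_k$ with orthonormal columns, for example independent Haar matrices, and take $N_r=\lceil(1+\beta)K\ln Q/\ln K\rceil$.

The alternatives that differ from the truth at no fewer than $K^{1-\beta/2}$ nodes contribute at most

$$Q^K\big(1+a^2K^{1-\beta/2}/4\sigma_z^2\big)^{-N_r}$$

to (5). This tends to zero because $(1+\beta)(1-\beta/2)>1$. There are $e^{\mathcal O(K^{1-\beta/2}\ln K)}=e^{o(N_r)}$ other alternatives, and each contributes at most $(1+a^2/4\sigma_z^2)^{-N_r}$. Hence all inputs are detected with probability tending to one.

Conversely, suppose $N_r\le(1-\beta)^2K\ln Q/\ln K$. Then (3) holds for large $K$. So does (4), because $N_r=o(K)$ and $\epsilon^2=o(K)$. Theorem 3 applies.

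**Part (b).** Apply Theorem 2 with $T=N_t$. For large $K$ we have $m=KN_t$ and $q^2=\Theta(\Lambda)$. Since $\Lambda\to\infty$, the first term of (2) is

$$(1+o(1))KN_t\ln\Lambda/\ln K\sim N_0.$$

The ratio of the second term to the first is of order

$$\frac{\ln K}{\ln\Lambda\cdot\ln\big(K/(\Lambda\ln K)\big)}.$$

The two factors in the denominator tend to infinity, and their sum is $(1-o(1))\ln K$. The ratio therefore tends to zero.

Conversely, restrict the inputs to a maximal $a$-separated set with $a^2=(\epsilon^2/K)^{1-\beta}$. Then $\ln Q\ge(1-\beta)L\ln(K/\epsilon^2)$ and $\epsilon^2/a^2=o(K)$. If $N_r\le(1-\beta)^3N_0$, then (3) holds for large $K$. Since $\Lambda\le K$ implies $N_0=\mathcal O(K)$, condition (4) holds as well.

**Part (c).** Here $N_0\to\infty$, and $N_0$ is comparable to $LK^2/(\epsilon^2\ln K)$ with constants depending only on $c_0$. Apply Theorem 2 with $T=L$. Then $q$ is bounded in terms of $c_0$ and $\delta$, and $m\le L(1+2Ks)$. Both denominators in (2) are $(1+o(1))\ln K$, which proves the upper bound.

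For the lower bound, let $C_*=C_*(1/2,\delta)$ and

$$n=\big\lfloor\min\{K,K^2/\epsilon^2\}/(32C_*)\big\rfloor .$$

Form $n$ groups of $g'=\lfloor K/n\rfloor$ nodes, and give all nodes in a group the same input. Give the leftover nodes input zero, so that the decoder can simulate their contribution from an enlarged seed.

After dividing $\mathbf y$ by $\sqrt{g'}$, we obtain a scheme for $n$ unit-power nodes with $g'N_t$ antennas each. Its parameter $\rho$ is at most $K/\sigma_z^2$, and its tolerance is $\epsilon'=\epsilon/g'\le2n\epsilon/K$.

Restrict the inputs to a $1/2$-separated set with $Q\ge4^L$. With $a=1/2$ we have $\epsilon'^2/a^2\le n/(2C_*)$. If $N_r\le nL/(2\ln K)$, then (3) and (4) hold for the $n$-node network when $K$ is large, since $n/\ln K\to\infty$ and $N_r/n\to0$. Thus $N^\star(\mathcal B)>nL/(2\ln K)$.

**Part (d).** Take $T=N_t$ in Theorem 2. Since $\ln\Lambda\le\ln K+\Lambda/K$, the first term of (2) is $\mathcal O(K+\Lambda)$. Since $1/\ln(1+x)\le1+1/x$, the second is $\mathcal O(K+\Lambda\ln K)$. Both are $\mathcal O(\Lambda\ln K)$. The lower bound is proved in Appendix D. ∎

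### B. Proof of Theorem 2

Let $\vartheta(t)=\sum_{j\in\mathbb Z}e^{-tj^2}\le1+\sqrt{\pi/t}$. For an integer $D\ge1$ and a real $x\ge1$, taking $t=1/(2x)$ gives

$$
\#\{\mathbf e\in\mathbb Z^{2D}:\|\mathbf e\|^2\le2Dx\}\le e^{D}\big(1+\sqrt{2\pi x}\big)^{2D}\le(34x)^D.\tag{6}
$$

**Quantization.** Let $n=\lceil K/g\rceil$. Since $g\le K$, we have $K\le gn\le2K$. Add silent dummy nodes with input zero to form $n$ groups of size $g$. The seed selects one node $k_i$ uniformly from each group, independently across groups.

Each selected node rounds every real coordinate of its input, randomly and without bias, to an adjacent multiple of $1/(p\sqrt{2L})$. The result satisfies $\|\hat{\mathbf x}_k-\mathbf x_k\|\le1/p$ and $\|\hat{\mathbf x}_k\|\le2$. By (6), it takes at most $(136p^2)^L\le q^{2T}$ values.

The vector $\tilde{\mathbf r}=g\sum_i\hat{\mathbf x}_{k_i}$ has mean $\mathbf r$ and $n$ independent summands. Since $g=1$ or $p=1$, each summand lies in a fixed ball of radius $2g/p$. Hence $\mathbb E\|\tilde{\mathbf r}-\mathbf r\|\le2g\sqrt n/p$. By the bounded differences inequality, with probability at least $1-e^{-\ell}=1-\delta/4$,

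$$
\|\tilde{\mathbf r}-\mathbf r\|^2\le\frac{4g^2n}{p^2}\big(1+\sqrt{2\ell}\big)^2\le\frac{48\ell Kg}{p^2}\le\epsilon^2 .
$$

It remains to deliver the quantized inputs to the CP.

**Transmission.** Each selected node maps its quantized value injectively to $T$ symbols of a centered $q^2$-QAM with spacing $\Delta$, where $\Delta^2=2K/(mq^2)$. Its energy is at most $K/n\le g$ and it is selected with probability $1/g$, so the power constraint holds.

The difference of two stacked transmit vectors is $\Delta\mathbf e$ with $\mathbf e\in\mathbb Z^{2m}$. Put

$$x=\|\mathbf e\|^2/(2m)<q^2,\qquad \bar\rho=\rho/q^2,\qquad \lambda=\ell+\ln m.$$

The corresponding term of (5) is $(1+\bar\rho x)^{-N_r}$, and (2) gives $N_r\ln(1+\bar\rho/\lambda)\ge5(m+\ell)$. We distinguish three ranges.

1. *$x\le1/\lambda$.* By concavity, $N_r\ln(1+\bar\rho x)\ge5m\lambda x=2.5\lambda\|\mathbf e\|^2$. These terms sum to at most
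$$\vartheta(2.5\lambda)^{2m}-1\le\exp(6me^{-2.5\lambda})-1\le e^{6\delta/32}-1\le\delta/4.$$

2. *$1/\lambda<x\le1$.* By (6), these terms sum to at most $34^me^{-5(m+\ell)}\le\delta/4$.

3. *$x>1$.* The ratio $\ln(1+68x)/\ln(1+\bar\rho x)$ is monotone, because both functions vanish at zero and the ratio of their derivatives is monotone. By (2), it is at most $N_r/(m+\ell)$ at $x=1$ and at $x=q^2$, and hence in between. Summing over the shells $2^i<x\le2^{i+1}$ with (6) gives at most
$$\sum_{i\ge0}(68\cdot2^i)^{m}(68\cdot2^i)^{-(m+\ell)}\le2\cdot68^{-\ell}\le\delta/4.$$

The CP therefore recovers $\tilde{\mathbf r}$ with probability at least $1-3\delta/4$. ∎

### C. Proof of Theorem 3

We use two lemmas. The first shows that a signal with too much entropy to be resolved produces smooth interference.

**Lemma 1.** *Let $P\ge1$ and $V>0$. Let $\mathbf u$ be uniform on a set of $M$ complex vectors of squared norm at most $P$. Suppose that each of these vectors has at most $M_0$ members of the set, itself included, at squared distance less than $V$, and that*

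$$M/M_0\ge(11P)^{N+24}.$$

*Let $\mathbf H$ have $N$ rows, and let all entries of $\mathbf H$ and $\mathbf z$ be i.i.d. $\mathcal{CN}(0,1)$ and independent of $\mathbf u$. Then*

$$J(\mathbf H\mathbf u+\mathbf z\mid\mathbf H)\le C_0N/V$$

*for an absolute constant $C_0$.*

*Proof.* See Appendix E.

The second shows that smooth interference hides a sum of binary choices.

**Lemma 2.** *Let $b_1,\dots,b_n$ be independent uniform signs. Suppose that node $k$ holds $\mathbf x_k^{b_k}$ and sends $\mathbf u_k^{b_k}$, where*

$$\|\mathbf x_k^+-\mathbf x_k^-\|\ge a,\qquad \|\mathbf u_k^+-\mathbf u_k^-\|\le d.$$

*The receiver observes the standard complex Gaussian matrices $\mathbf H_1,\dots,\mathbf H_n$, side information $W$, and $\mathbf y=\sum_k\mathbf H_k\mathbf u_k^{b_k}+\mathbf v$. Assume that the signs, the matrices, and the pair $(\mathbf v,W)$ are mutually independent. Assume also that, given $W$, the law of $\mathbf v$ is a finite mixture of nondegenerate Gaussians, and that $J(\mathbf v\mid W)\le J$.*

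*Then, for every $\kappa\in(0,1)$, every estimate $\hat{\mathbf r}$ of $\mathbf r=\sum_k\mathbf x_k^{b_k}$ satisfies*

$$
\mathbb P\big[\|\hat{\mathbf r}-\mathbf r\|\le\epsilon\big]\le12\kappa+\frac{10\max\{1,\epsilon/a\}}{\kappa\sqrt n}\,e^{Jd^2/\kappa^2}.
$$

*Proof.* See Appendix F.

Suppose that an $(\epsilon,\delta)$-accurate scheme exists. By (4), we may assume that $K$ exceeds any given constant depending on $\beta$ and $\delta$.

**Step 1: Fixing the seed.** Divide all signals by $\sigma_z$, so that the noise has unit variance. Draw the inputs independently and uniformly from $\mathcal X$, and set $\kappa=(1-\delta)/40$. The success probability is at least $40\kappa$. By Markov's inequality, the seeds that violate

$$
\sum_k\mathbb E_{\mathbf x_k}\|\mathbf u_k(\mathbf x_k)\|^2\le\frac{\rho}{20\kappa}\tag{7}
$$

have probability at most $20\kappa$. We can therefore fix a seed that satisfies (7) and has success probability at least $20\kappa$.

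**Step 2: Pairing close codewords.** Choose $\eta\in(0,1/8]$ such that $\zeta:=2\eta+h_2(2\eta)\le\beta/4$, where $h_2$ is the binary entropy in bits. Since $Q\ge2$,

$$
\sum_{j\le2\eta K}\binom KjQ^j\le Q^{\zeta K}.\tag{8}
$$

On the vertex set $[K]\times\mathcal X$, join $(k,\mathbf x)$ and $(k,\mathbf x')$, for $\mathbf x\ne\mathbf x'$, by an edge of length $\|\mathbf u_k(\mathbf x)-\mathbf u_k(\mathbf x')\|$. Repeatedly match the endpoints of a shortest edge between unmatched vertices. Stop as soon as at least $\eta KQ$ vertices are matched. This occurs because a maximal matching covers at least two thirds of the vertices.

Let $d$ be the length of the last edge chosen. Matched codewords are at distance at most $d$ from their partners. Any two unmatched codewords of one node are at distance at least $d$.

Let $\mathcal S$ be the random set of nodes whose input is matched. Its size is a sum of independent Bernoulli variables, with mean in $[\eta K,\eta K+1]$. By Chebyshev's inequality,

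$$
\eta K/2\le|\mathcal S|\le2\eta K\tag{9}
$$

holds with probability at least $1-\kappa$.

**Step 3: Side information.** Put $P=1+\rho/(20\kappa^2)$. Give the CP a label consisting of:

- the set $\mathcal S$;
- the matched pair containing $\mathbf x_k$, for each $k\in\mathcal S$;
- the indicator of the event $\sum_{k\notin\mathcal S}\|\mathbf u_k\|^2\le P$.

Given the label, the nodes in $\mathcal S$ make independent uniform binary choices. The remaining inputs are independent of these choices and uniform on some set of $M$ tuples of unmatched points. The probability of the label is $2^{|\mathcal S|}M/Q^K$.

Call a label *good* if (9) holds, the indicator equals one, and the probability of the label is at least $Q^{-2\zeta K}$. By (7), the indicator is zero with probability at most $\kappa$. By (8), at most $Q^{\zeta K}$ labels meet the first two conditions. Hence the label is good except with probability at most $2\kappa+Q^{-\zeta K}\le3\kappa$. Every good label has $M\ge Q^{(1-3\zeta)K}$.

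**Step 4: Applying the lemmas.** Condition on a good label, and set

$$\mathbf v=\sum_{k\notin\mathcal S}\mathbf H_k\mathbf u_k+\mathbf z,\qquad W=(\mathbf H_k)_{k\notin\mathcal S}.$$

Suppose that $d>0$, and let $V=2\eta Kd^2$. If the stacked codewords of two of the $M$ tuples are at squared distance less than $V$, the tuples differ at fewer than $2\eta K$ nodes. By (8), we may take $M_0=Q^{\zeta K}$. For sufficiently large $C_*$, condition (3) gives

$$M/M_0\ge Q^{(1-\beta)K}\ge(11P)^{N_r+24}.$$

Lemma 1 now yields

$$
J(\mathbf v\mid W)\,d^2\le\frac{C_0N_r}{2\eta K}.\tag{10}
$$

This also holds when $d=0$, since convexity gives $J(\mathbf v\mid W)\le4N_r$.

Lemma 2 concerns the partial sum $\mathbf r_{\mathcal S}=\sum_{k\in\mathcal S}\mathbf x_k$, whereas the scheme estimates $\mathbf r_{\mathcal S}+\mathbf r'$ with $\mathbf r'=\sum_{k\notin\mathcal S}\mathbf x_k$. To bridge this difference, we reveal a coarse description of $\mathbf r'$, and check that this preserves (10).

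Set $\bar\epsilon=\max\{\epsilon,a\}$ and draw $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\bar\epsilon^{-2}\mathbf I_{2L})$ independently of everything else. Divide the unit circle into $B=\lceil2\pi/\kappa\rceil$ equal arcs, and reveal the arc containing $e^{\mathrm i\boldsymbol\theta\cdot\mathbf r'}$. For fixed $\boldsymbol\theta$, this splits the $M$ tuples into at most $B$ classes and leaves the binary choices independent and uniform.

Except with probability $\kappa$, the true class has at least $\kappa M/B$ members. Enlarging $C_*$ in (3) absorbs the constant factor $B/\kappa$. Lemma 1 therefore gives (10) conditionally on every such class.

We now apply Lemma 2 in its form for fixed $\boldsymbol\theta$, which is inequality (15) in Appendix F. Let $\Phi(\boldsymbol\theta)$ be the bound defined there, with $n=|\mathcal S|$ and with $Jd^2$ replaced by the right side of (10). It does not depend on the class. Within a class, $e^{\mathrm i\boldsymbol\theta\cdot\mathbf r'}$ differs from a constant by at most $\kappa$. Hence

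$$
\big|\mathbb E\,e^{\mathrm i\boldsymbol\theta\cdot(\mathbf r-\hat{\mathbf r})}\big|\le\Phi(\boldsymbol\theta)+2\kappa .
$$

Average over $\boldsymbol\theta$ using (16) and (17). Given a good label, the success probability is at most

$$
\sqrt e\,\big(\mathbb E\Phi+2\kappa\big)\le15\kappa+\frac{10\max\{1,\epsilon/a\}}{\kappa\sqrt{\eta K/2}}\exp\Big(\frac{C_0N_r}{2\eta\kappa^2K}\Big).
$$

By (4), this is at most $16\kappa$ for sufficiently large $C_*$. The overall success probability is then at most $19\kappa$, which contradicts Step 1. ∎

### D. Lower Bound in Theorem 1(d)

Let $C_1\ge1$ be a large constant depending on $\delta$. Restrict the inputs to a maximal $a$-separated set with $a^2=C_1\epsilon^2/K$. Then $Q^{1/N_t}\ge\Lambda/C_1\to\infty$. Carry out Steps 1 and 2 of Appendix C with $\eta=1/8$; the condition on $\zeta$ is not needed here.

By (7), at least half of the $KQ$ codewords have squared norm at most $R^2=1/(10\kappa\sigma_z^2)$. For large $K$, at most a quarter are matched. Some node therefore has at least $Q/4$ unmatched codewords in the ball of radius $R$ in $\mathbb C^{N_t}$. If $d>0$, comparing volumes gives $Q/4\le(1+2R/d)^{2N_t}$. In every case, $d^2=\mathcal O(C_1/\Lambda)$.

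Reveal $\mathcal S$, the matched pairs of its nodes, and all inputs outside $\mathcal S$. The CP can subtract these inputs from its estimate and their signals from $\mathbf y$. Lemma 2 then applies with $\mathbf v=\mathbf z$, $W=(\mathbf H_k)_{k\notin\mathcal S}$, and $J=4N_r$.

If $N_r\le c\Lambda$ for a small enough constant $c>0$, then $Jd^2\le\kappa^2$. Using (9), the success probability is at most

$$13\kappa+\frac{40e}{\kappa}\max\{K^{-1/2},C_1^{-1/2}\}.$$

For large $C_1$ and $K$ this is less than $20\kappa$, a contradiction. ∎

### E. Proof of Lemma 1

We treat one antenna at a time. The argument combines the energy method for random projections, due to Kaufman [14], with an inequality for square roots due to Lions and Villani [15], which we rederive. Throughout, $C$ denotes an absolute constant.

If $V\le1$, convexity gives $J\le4N\le4N/V$. If $V>4P$, then $M_0\ge M$, contrary to the hypothesis. We may thus assume $1<V\le4P$.

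Let $\mu$ be a finitely supported probability measure. Let $p_{\mathbf h}$ be the density of $y=\mathbf h^{\mathsf T}\mathbf u+z\in\mathbb C$ given $\mathbf h$, where $\mathbf u\sim\mu$, and $\mathbf h$ and $z$ are standard complex Gaussian, all independent. Define

$$
\mathcal J(\mu)=\mathbb E_{\mathbf h}J(p_{\mathbf h}),\qquad \chi(\mu)=\mu^{\otimes2}\big\{\|\mathbf u-\mathbf u'\|^2<V\big\}.
$$

The functional $\mathcal J$ is convex, translation invariant, and at most $4$.

**Step 1: Measures on a ball.** We claim that if $\mu$ is supported in a ball of radius $R\ge1$, then

$$
\mathcal J(\mu)\le\frac2{R^2}+CR\big(\mathbb E_{\mu^{\otimes2}}\,\tau^{-3}\big)^{1/2},\qquad\tau=2+\|\mathbf u-\mathbf u'\|^2.\tag{11}
$$

Center the ball at zero. Let $w(y)=1+|y|^2/R^2$ and $f=wp_{\mathbf h}$. Integration by parts in either real coordinate gives

$$\int\frac{(\partial_if)^4}{f^2}=3\int\frac{(\partial_if)^2\,\partial_i^2f}{f}.$$

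There are no boundary terms, because $f$ has Gaussian decay and $\nabla\ln f$ grows at most linearly. By Cauchy–Schwarz, $\|(\partial_if)^2/f\|_{L^2}\le3\|\partial_i^2f\|_{L^2}$.

Since $\|\nabla\ln w\|\le1/R$ and $\|1/w\|_{L^2}=\sqrt\pi R$, Cauchy–Schwarz and Plancherel's theorem give

$$
J(p_{\mathbf h})\le\frac2{R^2}+2\int\frac{\|\nabla f\|^2}{wf}\le\frac2{R^2}+CR\Big(\int|\xi|^4|\hat f(\xi)|^2d\xi\Big)^{1/2}.\tag{12}
$$

Let $y'=\mathbf h^{\mathsf T}\mathbf u'+z'$, where $(\mathbf u',z')$ is an independent copy of $(\mathbf u,z)$. Up to the Fourier normalization,

$$\mathbb E_{\mathbf h}|\hat f(\xi)|^2=\mathbb E\big[w(y)w(y')e^{\mathrm iG}\big],\qquad G=\xi\cdot(y-y').$$

Given $\mathbf u$ and $\mathbf u'$, the vector $Y=(y,y')\in\mathbb R^4$ is centered Gaussian with coordinate variances at most $R^2$, and $\operatorname{Var}G=|\xi|^2\tau/2$. For every polynomial $F$, the Gaussian shift formula reads

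$$\mathbb E[F(Y)e^{\mathrm iG}]=e^{-\operatorname{Var}G/2}\,\mathbb EF\big(Y+\mathrm i\operatorname{Cov}(Y,G)\big).$$

Each coordinate of $\operatorname{Cov}(Y,G)$ has modulus at most $R|\xi|\sqrt\tau$. The conditional expectation of $w(y)w(y')e^{\mathrm iG}$ therefore has modulus at most

$$C(1+|\xi|^2\tau)^2e^{-|\xi|^2\tau/4}.$$

Its integral against $|\xi|^4$ over $\mathbb R^2$ is $C\tau^{-3}$. Averaging (12) with Jensen's inequality proves (11).

**Step 2: Decomposition into balls.** We claim that if $\mu$ is supported on $\{\|\mathbf u\|^2\le P\}$, then

$$
\mathcal J(\mu)\le C/V+CP^{9/2}\sqrt{\chi(\mu)}.\tag{13}
$$

Start with $\mu'=\mu$. While $\mu'$ has mass greater than $1/V$, choose a closed ball $B_i$ of radius $R_i\ge\sqrt V$ that maximizes $\mu'(B_i)/R_i^8$. A maximizer exists because the support is finite. Write the restriction of $\mu'$ to $B_i$ as $m_i\mu_i$, with $\mu_i$ a probability measure, and remove it from $\mu'$.

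Comparison with the ball of radius $2\sqrt P$ about zero shows that $R_i^2\le4P$ and

$$m_i\ge V^{-1}\big(V/(4P)\big)^4\ge(4P)^{-4}.$$

So there are at most $(4P)^4$ pieces. Maximality also gives, for every $\mathbf u$ and every $t\ge V$,

$$\mu_i\{\mathbf u':\|\mathbf u'-\mathbf u\|^2\le t\}\le(t/R_i^2)^4.$$

Treating the pairs at squared distance less than $V$ separately, we obtain

$$
\mathbb E_{\mu_i^{\otimes2}}\tau^{-3}\le\frac{\chi(\mu)}{m_i^2}+\int_0^\infty3t^{-4}\min\{1,(t/R_i^2)^4\}\,dt=\frac{\chi(\mu)}{m_i^2}+\frac4{R_i^6}.
$$

By (11), $m_i\mathcal J(\mu_i)\le Cm_i/V+C\sqrt{P\chi(\mu)}$. The final remainder has mass at most $1/V$ and contributes at most $4/V$. Convexity proves (13).

**Step 3: The posterior given the other antennas.** Let $\mathbf y=\mathbf H\mathbf u+\mathbf z$. Let $\mu_{-j}$ be the posterior of $\mathbf u$ given $(\mathbf y_{-j},\mathbf H_{-j})$, the observation with row $j$ removed.

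The gradients in $y_j$ of $\ln p(\mathbf y\mid\mathbf H)$ and of $\ln p(y_j\mid\mathbf y_{-j},\mathbf H)$ coincide. Moreover, row $j$ of $\mathbf H$ is independent of $(\mathbf u,\mathbf y_{-j},\mathbf H_{-j})$. Hence

$$
J(\mathbf y\mid\mathbf H)=\sum_{j=1}^N\mathbb E\,\mathcal J(\mu_{-j}).
$$

The quantity $\mathbb E\chi(\mu_{-j})$ is the probability that a sample $\mathbf u'$ from $\mu_{-j}$ is at squared distance less than $V$ from the true $\mathbf u$. Put $t=12\ln(11P)$ and $A=4P(N+t)$.

Given $\mathbf u$, the $N-1$ entries of $\mathbf y_{-j}$ are i.i.d. centered complex Gaussian with variance at most $2P$. A Chernoff bound gives

$$\mathbb P[\|\mathbf y_{-j}\|^2>A]\le2^Ne^{-(N+t)}\le e^{-t}.$$

The likelihood $p(\mathbf y_{-j}\mid\mathbf u,\mathbf H_{-j})$ is at most $\pi^{-(N-1)}$. Each $\mathbf u'$ is close to at most $M_0$ values of $\mathbf u$, each of prior probability $1/M$. Integrating over the ball $\|\mathbf y_{-j}\|^2\le A$ gives

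$$
\mathbb E\chi(\mu_{-j})\le e^{-t}+\frac{M_0}M\frac{A^{N-1}}{(N-1)!}\le e^{-t}+\frac{M_0}M(4eP)^Ne^t\le2(11P)^{-12}.
$$

By (13), Jensen's inequality, and $V\le4P$, we conclude that $\mathbb E\mathcal J(\mu_{-j})\le C/V$. ∎

### F. Proof of Lemma 2

We bound the characteristic function of the estimation error through inner products of square roots of likelihoods. This device is adapted from quantum query lower bounds, notably the adversary method [16] and the Fourier treatment of a random oracle [17]. No result from that theory is needed.

Increasing $\epsilon$ if necessary, we assume $\epsilon\ge a$.

**Step 1: The inner products are a mixture of products.** Let $p_W$ be the conditional density of $\mathbf v$. For $\mathbf b\in\{\pm1\}^n$, define

$$\psi_{\mathbf b}(\mathbf y,\mathbf H,W)=p_W\Big(\mathbf y-\sum\nolimits_k\mathbf H_k\mathbf u_k^{b_k}\Big)^{1/2}.$$

Integrals and $L^2$ norms of these functions use Lebesgue measure in $\mathbf y$ and the law of $(\mathbf H,W)$.

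Given $W$, draw $\boldsymbol\xi$ from the probability density $|\widehat{\sqrt{p_W}}|^2$, using the unitary Fourier transform. Let $\nu$ be the unconditional law of $t=\|\boldsymbol\xi\|^2/4$. By Plancherel's theorem,

$$\int t\,d\nu=\tfrac14\,\mathbb E\|\nabla\sqrt{p_W}\|_{L^2}^2\le J/16.$$

For fixed $\boldsymbol\xi$ and $\mathbf u$, we have $\mathbb E_{\mathbf H}e^{\mathrm i\boldsymbol\xi\cdot\mathbf H\mathbf u}=e^{-\|\boldsymbol\xi\|^2\|\mathbf u\|^2/4}$. A second use of Plancherel's theorem gives

$$
\langle\psi_{\mathbf b},\psi_{\mathbf b'}\rangle=\int\prod_{k:\,b_k\ne b_k'}c_k(t)\,d\nu(t),\qquad c_k(t)=e^{-t\|\mathbf u_k^+-\mathbf u_k^-\|^2}.\tag{14}
$$

Here we used that the signals do not depend on the channel. Put $c=e^{-Jd^2/\kappa^2}$. By Markov's inequality, with $\nu$-probability at least $1-\kappa^2$, all $c_k(t)$ are at least $c$.

**Step 2: The characteristic function of the error.** Fix $\boldsymbol\theta\in\mathbb R^{2L}$, and set

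$$\phi_k=\boldsymbol\theta\cdot(\mathbf x_k^+-\mathbf x_k^-),\qquad\Sigma=\sum\nolimits_k\sin^2\phi_k.$$

The $2^n$ functions $e_{\mathbf s}(\mathbf b)=\prod_ke^{\mathrm i\pi s_kb_k/4}$, indexed by $\mathbf s\in\{\pm1\}^n$, form an orthonormal basis for the uniform measure on $\{\pm1\}^n$. Define

$$F_{\mathbf s}^{\boldsymbol\theta}=\mathbb E_{\mathbf b}\Big[e^{\mathrm i\sum_kb_k\phi_k/2}\,\overline{e_{\mathbf s}(\mathbf b)}\,\psi_{\mathbf b}\Big].$$

By (14), its squared norm factorizes for each $t$:

$$
\Pi_{\boldsymbol\theta}(\mathbf s):=\|F_{\mathbf s}^{\boldsymbol\theta}\|_{L^2}^2=\int\prod_{k=1}^n\frac{1+s_kc_k(t)\sin\phi_k}2\,d\nu(t).
$$

Thus $\Pi_{\boldsymbol\theta}$ is a mixture of product distributions on $\{\pm1\}^n$, and $\Pi_{\mathbf 0}$ is uniform.

The phase $\boldsymbol\theta\cdot\mathbf r$ equals $\sum_kb_k\phi_k/2$ plus a constant, and $\hat{\mathbf r}$ is a function of the observation. Parseval's identity in $\mathbf b$ and Cauchy–Schwarz give

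$$
\big|\mathbb Ee^{\mathrm i\boldsymbol\theta\cdot(\mathbf r-\hat{\mathbf r})}\big|
\le\int\Big|\mathbb E_{\mathbf b}\big[e^{\mathrm i\sum_kb_k\phi_k/2}\psi_{\mathbf b}^2\big]\Big|
=\int\Big|\sum_{\mathbf s}F_{\mathbf s}^{\boldsymbol\theta}\overline{F_{\mathbf s}^{\mathbf 0}}\Big|
\le\sum_{\mathbf s}\sqrt{\Pi_{\boldsymbol\theta}(\mathbf s)\Pi_{\mathbf 0}(\mathbf s)}.
$$

Consider the statistic $Z=\sum_ks_k\sin\phi_k$. Under $\Pi_{\mathbf 0}$, it has mean zero and variance $\Sigma$. Under a component of $\Pi_{\boldsymbol\theta}$ in which all $c_k(t)\ge c$, it has mean at least $c\Sigma$ and variance at most $\Sigma$. For $E=\{Z\ge c\Sigma/2\}$, Chebyshev's inequality gives

$$\Pi_{\mathbf 0}(E)\le\frac4{c^2\Sigma},\qquad\Pi_{\boldsymbol\theta}(E^c)\le\kappa^2+\frac4{c^2\Sigma}.$$

Applying Cauchy–Schwarz on $E$ and on $E^c$ separately, we obtain

$$
\big|\mathbb Ee^{\mathrm i\boldsymbol\theta\cdot(\mathbf r-\hat{\mathbf r})}\big|\le\Phi(\boldsymbol\theta):=\min\Big\{1,\ \kappa+\frac{4e^{Jd^2/\kappa^2}}{\sqrt\Sigma}\Big\},\tag{15}
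$$

with $\Phi=1$ when $\Sigma=0$. This holds for every fixed $\boldsymbol\theta$ and every function $\hat{\mathbf r}$ of the observation.

**Step 3: Averaging over $\boldsymbol\theta$.** Let $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\epsilon^{-2}\mathbf I_{2L})$. Each $\phi_k$ is Gaussian with standard deviation at least $a/\epsilon$. Its density modulo $\pi$ is therefore at most $1/\pi+\epsilon/(a\sqrt{2\pi})$.

In one period, the set $\{|\sin\phi|\le\kappa a/\epsilon\}$ has length at most $\pi\kappa a/\epsilon$. So each $\phi_k$ falls in it with probability at most $3\kappa$. By Markov's inequality, with probability at least $1-6\kappa$, at least half of the $\phi_k$ lie outside it. In that case $\Sigma\ge n\kappa^2a^2/(2\epsilon^2)$. Hence

$$
\mathbb E\Phi(\boldsymbol\theta)\le7\kappa+\frac{4\sqrt2\,\epsilon}{\kappa a\sqrt n}\,e^{Jd^2/\kappa^2}.\tag{16}
$$

Finally, every random vector $\mathbf e$ independent of $\boldsymbol\theta$ satisfies

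$$
\mathbb P[\|\mathbf e\|\le\epsilon]\le\sqrt e\;\mathbb E\,e^{-\|\mathbf e\|^2/(2\epsilon^2)}\le\sqrt e\;\mathbb E_{\boldsymbol\theta}\big|\mathbb E_{\mathbf e}\,e^{\mathrm i\boldsymbol\theta\cdot\mathbf e}\big|.\tag{17}
$$

Combining (15)–(17) with $\mathbf e=\mathbf r-\hat{\mathbf r}$ proves the lemma. ∎

## References

[1] S. Razavikia, J. M. B. da Silva Jr., and C. Fischione, "VecComp: Vector computing via MIMO digital over-the-air computation," arXiv preprint, Nov. 2025.

[2] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

[3] M. M. Amiri, T. M. Duman, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Blind federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 20, no. 8, 2021.

[4] X. Wei, C. Shen, J. Yang, and H. V. Poor, "Random orthogonalization for federated learning in massive MIMO systems," arXiv:2210.09881, 2022.

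[5] L. Qiao et al., "MD-AirComp+: Adaptive quantization for blind massive digital over-the-air computation," arXiv:2602.18332, 2026.

[6] E. Becirovic, Z. Chen, and E. G. Larsson, "Optimal MIMO combining for blind federated edge learning with gradient sparsification," arXiv:2203.12957, 2022.

[7] M. Dahl, Z. Chen, and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453, 2026.

[8] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770, 2026.

[9] S. Razavikia, "It takes two moments: Rigidity and limits of continuous encoders for over-the-air computation," arXiv:2610.21536, 2026.

[10] O. Shmuel, A. Cohen, and O. Gurewitz, "The necessity of scheduling in compute-and-forward," arXiv:1702.02362, 2017.

[11] M. A. Sedaghat, R. R. Müller, and F. Marvasti, "On optimum asymptotic multiuser efficiency of randomly spread CDMA," arXiv:1410.8366, 2014.

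[12] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

[13] A. T. Suresh, F. X. Yu, S. Kumar, and H. B. McMahan, "Distributed mean estimation with limited communication," in *Proc. ICML*, 2017.

[14] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, 1968.

[15] P.-L. Lions and C. Villani, "Régularité optimale de racines carrées," *C. R. Acad. Sci. Paris Sér. I*, vol. 321, 1995.

[16] A. Ambainis, "Quantum lower bounds by quantum arguments," *J. Comput. Syst. Sci.*, vol. 64, no. 4, 2002.

[17] M. Zhandry, "How to record quantum queries, and applications to quantum indifferentiability," in *Proc. CRYPTO*, 2019.
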